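# Integrative linear discriminant analysis with missing data types: sharp limits of guaranteed error rate improvement

Claude

*Autonomous unpublished manuscript*

## Summary

How much must further data types add to the Mahalanobis distance before an integrative classifier can be guaranteed to beat the best single-type Bayes rule? We determine this threshold, and the size of the guaranteed gain, up to absolute constants. The classes are normal with a common covariance matrix and bounded variances, and the joint and best single-type Bayes directions have $\ell_1$-norm at most $B$. Whole types are missing completely at random from the training sample, according to any known law under which each pair of types is seen together often enough. The lower bounds require the number $p$ of variables per type to be at least the number of types and the cube of the sample size $n$, and the Mahalanobis distance to be at most $\log p$.

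We also determine the minimax excess error, and the threshold can be far smaller. For example, take $d$ variables in three types, one of which is missing at random for each subject, and fix the distance and its increment. Uniform consistency is possible exactly when $B^4\log d=o(n)$, yet improvement can be guaranteed until $B^3\log d$ reaches order $n$. With complete data, both boundaries lie at $B^2\log d\asymp n$.

*Some key words:* Bayes error; Block missing data; Effective sample size; Integrative analysis; Minimax lower bound; Weak sparsity.

## 1. Introduction

Studies that collect several types of measurement seldom obtain every type from every subject. Combining the types lowers the Bayes error, but their dependence must then be learned from partial records. Li & Li (2018) gave a guarantee for this problem that needs no eigenvalue conditions. For a fixed number of types, they bounded the relative excess error of their classifier by a multiple of

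$$
B(\Delta\log d/n_2)^{1/2}+B^2(\log d/n_2)^{1/2}. \tag{1}
$$

Here $\Delta$ bounds the Mahalanobis distance, and $n_2$ is the least number of subjects on whom two types are both observed. They deduced that integration reduces the error rate when (1) tends to zero and the increment in the distance does not. Their explanation is that the increment must outweigh the estimation error.

The closest minimax results concern exact sparsity and well-conditioned covariance matrices. Cai & Zhang (2019) treated discriminant analysis with complete and with randomly missing data. For regression, Wang et al. (2019) showed that missing covariates bring the norm of the coefficient vector into the risk unless enough records are effectively complete. Risebrow & Berrett (2026) obtained matching bounds for both blockwise and unstructured missingness, with separate roles for marginal and pairwise sample sizes. Eigenvalue bounds exclude the strong cancellation between types that drives our results.

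Without eigenvalue bounds, Greenshtein & Ritov (2004) proved that prediction over an $\ell_1$-ball is consistent if $B^4\log d=o(n)$. For complete, light-tailed data, the exponent can be lowered to two, up to logarithmic factors (Bartlett et al., 2012); see also Raskutti et al. (2011). None of these works gives the increment needed to beat a single data type.

In this article we find that increment for a general missingness law. We introduce an effective sample size that interpolates between the pairwise and complete-case counts, and show that it determines the minimax excess error. In particular, for a fixed number of types, the quadratic term of (1) is necessary when there are no complete cases. We then show that the threshold for improvement is a different quantity, involving the geometric mean of a single-type rate and a multi-type rate. A classifier can therefore be guaranteed to beat every single-type rule in problems where no classifier is consistent. This separation requires the best single-type direction to be weakly sparse, and we prove that it disappears without that assumption when $p\geqslant n^6$.

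Our classifiers use the missingness law and the bounds that define the parameter space. Our lower bounds apply to all classifiers, under the restrictions on dimension and distance in Condition 2 below. All proofs are in the Appendix.

## 2. Methodology

### 2·1. Bayes errors and sampling

Let $Y$ be uniform on $\{0,1\}$. Given $Y=k$, let $X\in\mathbb R^d$ be normal with mean $\mu_k$ and positive-definite covariance matrix $\Sigma=(\sigma_{ij})$. The vector $X$ comprises $M\geqslant2$ types of $p$ variables each, so $d=Mp$. Put

$$
\delta=\mu_0-\mu_1,\quad \mu=(\mu_0+\mu_1)/2,\quad \beta^*=\Sigma^{-1}\delta,\quad \Delta_d=\delta^{\rm T}\beta^*.
$$

Let $\Delta_p$ be the largest Mahalanobis distance attained by one type alone. The joint and best single-type Bayes errors are

$$
R_d^*=\Phi(-\Delta_d^{1/2}/2),\qquad R_p^*=\Phi(-\Delta_p^{1/2}/2).
$$

No rule that uses one type has an error below $R_p^*$.

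There are $n$ independent training subjects. For each we see $Y$, a set $O\subseteq\{1,\ldots,M\}$, and the variables whose types lie in $O$. The set $O$ has a known law and is independent of $(X,Y)$. Write $\pi_{ab}={\rm pr}(a,b\in O)$ and

$$
n_1=n\min_a\pi_{aa},\qquad n_2=n\min_{a,b}\pi_{ab},\qquad n_{\rm c}=n\,{\rm pr}(|O|=M).
$$

We assume $n_2>0$. The error rate $R_n$ of a classifier is its probability, given the training data, of misclassifying a new, fully observed subject.

The letters $c$ and $C$ denote positive absolute constants whose values may change. The notation $x\asymp y$ means $cy\leqslant x\leqslant Cy$, where the constants may also depend on quantities declared to be fixed.

### 2·2. Effective sample size

Take one variable from each type, forming a centred normal vector $U\in\mathbb R^M$ with a positive-definite correlation matrix $\Gamma$. Let $F=w^{\rm T}U$ be a score of unit variance. If $\|w\|_1$ is large, the terms of $F$ nearly cancel, and losing one of them may lose almost all information about $F$. With $f=\Gamma w$, the fraction of the variance of $F$ explained by the types in $O$ is

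$$
\rho(O)=f_O^{\rm T}\Gamma_{OO}^{-1}f_O.
$$

For $\kappa\geqslant1$, define

$$
I(a,\Gamma,w)=nE\{1(a\in O)\rho(O)\},\qquad N(\kappa)=\inf I(a,\Gamma,w). \tag{2}
$$

The infimum is over all types $a$ and all $(\Gamma,w)$ with $w^{\rm T}\Gamma w=1$ and $\|w\|_1\leqslant\kappa$. Thus a subject counts for the fraction of the score that its record explains. Allowing $U$ to have variances below one leaves $N$ unchanged, since standardization then decreases $\|w\|_1$.

**Proposition 1.** (i) *The function $N$ is nonincreasing, $N(1)=n_2$, and*

$$
\max(n_{\rm c},n_2/\kappa^2)\leqslant N(\kappa)\leqslant n_{\rm c}+M^3n_2/\kappa^2.
$$

(ii) *If the types are missing independently, each with probability $\epsilon\in(0,1/2]$, then, uniformly in $M$,*

$$
N(\kappa)\asymp n\{(1-\epsilon)^M+(1+\epsilon\kappa)^{-2}\}.
$$

The two sample sizes considered by Li & Li (2018, § 6) thus correspond to $N(1)$ and $N(\infty)$. The next lemma gives weights that attain $N(\kappa)$ without knowledge of the covariance matrix.

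**Lemma 1.** *For each type $a$ and each $w$ with $\|w\|_1\leqslant\kappa$, there are vectors $\gamma_{a,w}(O)\in\mathbb R^M$, supported on $O$ and zero unless $a\in O$, such that*

$$
E\gamma_{a,w}(O)=w,\qquad
E\{\gamma_{a,w}(O)^{\rm T}\Gamma\gamma_{a,w}(O)\}\leqslant\frac{6n}{N(\kappa)}\max\Big(\max_m\Gamma_{mm},\,w^{\rm T}\Gamma w\Big)
$$

*for every positive-semidefinite $\Gamma$. They can be chosen measurably in $w$.*

## 3. Estimation

The classifiers use a bound $B$ on the $\ell_1$-norm and a bound $\Delta$ on the distance, with $B^2\geqslant\Delta\geqslant1$. Form four disjoint folds of $T=\lfloor n/4\rfloor$ subjects. From the first, compute the available-case class means $\hat\mu_k$, taking an empty average to be zero, and the corresponding $\hat\delta$ and $\hat\mu$. For the other subjects put $W=X-\hat\mu_Y$, and let $S=E(WW^{\rm T}\mid\text{first fold})$. A direction $\beta$ defines the rule that chooses class 0 when $\beta^{\rm T}(x-\hat\mu)\geqslant0$.

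We need an unbiased estimate of $S\beta$ from one incomplete record. Fix $b,D>0$ and $\kappa\geqslant\max(1,bD^{-1/2})$. For $\|\beta\|_1\leqslant b$, let $\beta_{(m)}$ be the subvector of type $m$, and put

$$
w_m=D^{-1/2}\|\beta_{(m)}\|_1,\qquad U_m=\beta_{(m)}^{\rm T}W_{(m)}/\|\beta_{(m)}\|_1,
$$

with $0/0=0$. For a variable $j$ of type $a$, define

$$
G_j(\beta)=D^{1/2}\,W_j\,\gamma_{a,w}(O)^{\rm T}U,\qquad \nu=N(\kappa). \tag{3}
$$

When working within a single type $m$, we restrict all vectors to that type and use instead

$$
G(\beta)=\pi_{mm}^{-1}1(m\in O)W_{(m)}W_{(m)}^{\rm T}\beta,\qquad \nu=n_1. \tag{4}
$$

Let $\psi(x)$ be $x$ clipped to $[-1,1]$, and let $e_j$ be the $j$th coordinate vector. The following algorithm approximately maximizes $Q_h(u)=2h^{\rm T}u-u^{\rm T}Su$ over $\|u\|_1\leqslant b$.

*Algorithm 1.* Exponentiated gradient on one fold, with inputs $h$, $b$, $D$ and $(G,\nu)$.

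1. Set $\lambda=c_0(\nu\log d)^{1/2}/(nbD^{1/2})$, where $c_0$ is a small absolute constant.
2. For $i=1,\ldots,T$, let $\beta_i$ be the mean of the distribution on $\{\pm be_j\}$ given by
$$
P_i(z)\propto\exp\Big\{\lambda i\,h^{\rm T}z-\sum_{l<i}\psi(\lambda z^{\rm T}G^{(l)})\Big\},
$$
and compute $G^{(i)}=G(\beta_i)$ from subject $i$.
3. Return $T^{-1}\sum_i\beta_i$.

The update is due to Kivinen & Warmuth (1997), and Hazan & Koren (2012) used it with clipped gradients for partially observed attributes. Our analysis of the clipping follows Catoni (2012) and Fan et al. (2017). The new ingredient is the weighting in (3).

The *global classifier* applies Algorithm 1 to the second fold, using (3) with $h=\hat\delta$, $b=B$, $D=2\Delta$ and $\kappa=B\Delta^{-1/2}$.

Our second classifier takes only a short step away from a single-type fit. When $n_2\geqslant\log d$, define

$$
\kappa_*=\sup\{\kappa\geqslant1:N(\kappa)\geqslant\kappa^2\log d\},\qquad q=B^2/\kappa_*^2. \tag{5}
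$$

*Algorithm 2.* The anchored classifier, for an increment $\eta>0$.

1. On the second fold, apply Algorithm 1 within each type $m$, using (4) with $h=\hat\delta_{(m)}$, $b=B$ and $D=2\Delta$. Pad the output with zeros to obtain $\hat\beta^m\in\mathbb R^d$.
2. On the third fold, estimate $S\beta$ at $\beta=\hat\beta^m$ by the vector $\hat v^m$ whose entry $j$, of type $a$, is
$$
\frac1{\lambda_{am}T}\sum_i\psi\{\lambda_{am}\pi_{am}^{-1}1(a,m\in O_i)W_{ij}W_i^{\rm T}\hat\beta^m\},\qquad \lambda_{am}=\Big(\frac{\pi_{am}\log d}{T\Delta}\Big)^{1/2}.
$$
3. Choose $m$ to maximize $(2\hat\delta-\hat v^m)^{\rm T}\hat\beta^m$. Put $\beta^\circ=\hat\beta^m$ and $h=\hat\delta-\hat v^m$.
4. Set $t=c_1\eta/(\eta+q)$, where $c_1\leqslant1$ is a small absolute constant. On the fourth fold, apply Algorithm 1 using (3), with this $h$ and
$$
b=2tB,\qquad D=16t^2(\eta+q),\qquad \kappa=\max(1,\kappa_*/2).
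$$
Return $\beta^\circ$ plus the output.

## 4. Theory

Write $Q(\beta)=2\delta^{\rm T}\beta-\beta^{\rm T}\Sigma\beta$ and $\Lambda(x)=-\log\Phi(-x^{1/2}/2)$. An elementary lemma links these quantities to error rates.

**Lemma 2.** *If $x=Q(\beta)-4|\beta^{\rm T}(\hat\mu-\mu)|>0$, the rule with direction $\beta$ has error at most $\Phi(-x^{1/2}/2)$. Moreover, for $0\leqslant y\leqslant x$,*

$$
\Lambda(x)-\Lambda(y)\geqslant(x-y)/8,\qquad \Lambda(x)-\Lambda(y)\leqslant x-y\quad\text{if }x\geqslant1. \tag{6}
$$

We use the following conditions.

*Condition 1.* The model satisfies $\max_j\sigma_{jj}\leqslant1$, $1\leqslant\Delta_d\leqslant\Delta$ and $\|\beta^*\|_1\leqslant B$.

*Condition 2.* We have $p\geqslant\max(n^3,M)$ and $16\leqslant\Delta\leqslant\log p$.

Condition 1 is a normalized form of the setting of Li & Li (2018). Their composite norm lies between $M^{-1/2}\|\beta\|_1$ and $\|\beta\|_1$, so it is equivalent to ours for fixed $M$. Since $\Delta_d\leqslant\|\beta^*\|_1^2$, the convention $B^2\geqslant\Delta$ loses nothing. Condition 2 is used only for lower bounds. In those bounds, limits are taken as $p\to\infty$ and are uniform in everything else, including $M$ and the missingness law.

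Define

$$
r_1=B\Big(\frac{\Delta\log d}{n_1}\Big)^{1/2},\quad
r_2=B\Big(\frac{\Delta\log d}{n_2}\Big)^{1/2},\quad
r=B\Big\{\frac{\Delta\log d}{N(B\Delta^{-1/2})}\Big\}^{1/2},
$$

so that $r_1\leqslant r_2\leqslant r$.

**Theorem 1.** (i) *Under Condition 1, with probability at least $1-4d^{-2}$ the global classifier satisfies*

$$
\log(R_n/R_d^*)\leqslant C\min(r,\Delta).
$$

(ii) *Under Condition 2, for every classifier there is a model satisfying Condition 1 under which, with probability tending to one,*

$$
\log(R_n/R_d^*)\geqslant c\min(r,\Delta).
$$

By (6), an increment $\Delta_d-\Delta_p\geqslant Cr$ therefore guarantees improvement. Much less can suffice when the competing single-type rule is also weakly sparse.

*Condition 3.* The increment satisfies $\Delta_d-\Delta_p\geqslant\eta$.

*Condition 4.* Some type attaining $\Delta_p$ has a Bayes direction of $\ell_1$-norm at most $B$.

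**Theorem 2.** *Suppose that $r_2\leqslant\Delta$ and $0<\eta\leqslant\Delta/16$. With $q$ as in* (5), *let*

$$
\eta_*=r_2+(r_1q)^{1/2}.
$$

(i) *If $\eta\geqslant C\eta_*$ and Conditions 1, 3 and 4 hold, then with probability at least $1-4d^{-2}$ the anchored classifier satisfies*

$$
\frac{R_n}{R_p^*}\leqslant\exp\Big(-\frac{c\eta^2}{\eta+q}\Big).
$$

(ii) *If $\eta\leqslant c\eta_*$ and Condition 2 holds, then for every classifier there is a model satisfying Conditions 1, 3 and 4 under which ${\rm pr}(R_n>R_p^*)\to1$, and $E(R_n)>R_p^*$ for large $p$.*

(iii) *If Condition 2 holds, then for every classifier there is a model satisfying Conditions 1, 3 and 4 under which, with probability tending to one,*

$$
\frac{R_n}{R_p^*}\geqslant\exp\Big(-\frac{C\eta^2}{\eta+q}\Big).
$$

Theorem 2 is our main result. Its assumption $r_2\leqslant\Delta$ implies $n_2\geqslant\log d$, so $q$ is defined.

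To understand the threshold, consider moving a fraction $t$ of the way from a single-type fit towards $\beta^*$. Once $\eta$ exceeds a multiple of $r_2$, the gain is of order $t\eta$. The cost is only of order $t^2(\eta+q)$, because a shorter step shrinks both the region searched and the noise caused by cancellation. The best net gain is thus of order $\eta^2/(\eta+q)$. This need only pay for the error $r_1$ of the single-type fit. Parts (ii) and (iii) show that no method does better.

The benchmark throughout is $R_p^*$. Part (i) therefore implies improvement over every fitted single-type classifier, whereas part (ii) does not exclude improvement over a particular fitted one.

Our last theorem shows that Condition 4 is what separates the threshold from the minimax rate.

**Theorem 3.** *Suppose that Condition 2 holds, $p\geqslant n^6$, $r_2\leqslant\Delta$ and $0<\eta\leqslant c\min(r,\Delta)$. For large $p$, every classifier has $E(R_n)>R_p^*$ under some model satisfying Conditions 1 and 3.*

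## 5. Particular patterns of missing data

For fixed $M$, Proposition 1 gives $N(\kappa)\asymp n_{\rm c}+n_2/\kappa^2$. Hence, when $r_2\leqslant\Delta$,

$$
r\asymp\min\Big\{B\Big(\frac{\Delta\log d}{n_{\rm c}}\Big)^{1/2},\,B^2\Big(\frac{\log d}{n_2}\Big)^{1/2}\Big\},\qquad
q\asymp B^2\min\Big\{\frac{\log d}{n_{\rm c}},\,\Big(\frac{\log d}{n_2}\Big)^{1/2}\Big\}.
$$

For approaching the Bayes error, one complete record is worth about $B^2/\Delta$ incomplete ones in the worst case. When (1) tends to zero and Condition 2 holds, (1) is rate optimal if and only if $n_{\rm c}=O(n_2\Delta/B^2)$.

Table 1 compares complete data with the design in which each subject lacks one of three types, chosen uniformly.

**Table 1.** *Orders of magnitude for $M=3$, fixed $\Delta$ and $r_2\leqslant\Delta$, where $\ell=(\log d/n)^{1/2}$*

| | Complete data | One type missing |
|---|---|---|
| Excess error rate, $r$ | $B\ell$ | $B^2\ell$ |
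| Scale governing the gain, $q$ | $B^2\ell^2$ | $B^2\ell$ |
| Threshold for improvement, $\eta_*$ | $B\ell$ | $B^{3/2}\ell$ |

In the second design, fix $\Delta$ and $\eta$, assume Condition 2, and let $\ell\to0$. Uniform convergence of $R_n/R_d^*$ to one is possible exactly when $B^4\log d=o(n)$. Improvement on $R_p^*$ by a fixed factor can be guaranteed exactly when $B^4\log d=O(n)$. Strict improvement can be guaranteed when $B^3\log d/n$ is below a small constant, and cannot when it is above a large one. For instance, if $B=(n/\log d)^{3/10}$, no classifier is uniformly consistent, but the anchored classifier beats every single-type rule with probability tending to one.

The constants in our theorems also allow $M$ to grow. Suppose that types are missing independently with probability $\epsilon\leqslant1/2$, and that $M\geqslant2\epsilon^{-1}\log(1+\epsilon B\Delta^{-1/2})$. Proposition 1(ii) gives

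$$
r\asymp(B\Delta^{1/2}+\epsilon B^2)(\log d/n)^{1/2}.
$$

Both terms of (1) appear, and the coefficient of the quadratic term is the missing rate.

## Appendix

### A·1. Proof of Proposition 1

(i) Monotonicity is immediate. A complete record has $\rho(O)=1$, so $N\geqslant n_{\rm c}$. Since $w^{\rm T}f=1$, some $b$ has $|f_b|\geqslant1/\kappa$. Also $\rho(O)\geqslant f_b^2$ when $b\in O$, so $N(\kappa)\geqslant n_2/\kappa^2$.

Now let $(a,b)$ attain $n_2$. Taking $\Gamma$ to be the identity and $w=e_b$ gives $N\leqslant n_2$. This proves $N(1)=n_2$ and the upper bound for $\kappa^2<M^3$.

For $\kappa^2\geqslant M^3$, take independent centred normal variables $F$ and $U_m$ $(m\ne b)$ with variances 1 and $1/M$, and put $U_b=MF/\kappa-\sum_{m\ne b}U_m$. All variances are at most one, and $F=(\kappa/M)\sum_mU_m$. If $b\notin O$ then $\rho(O)=0$, and if any other type is missing then $\rho(O)\leqslant M^3/\kappa^2$. The upper bound follows.

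(ii) Given $(a,\Gamma,w)$, let $\mathcal H$ consist of $a$ and the indices of the $\min(M,\lceil1/\epsilon\rceil)$ largest $|w_m|$. Then ${\rm pr}(\mathcal H\subseteq O)\geqslant1/16$ and $\sum_{m\notin\mathcal H}w_m^2\leqslant\epsilon\kappa^2$. Given $\mathcal H\subseteq O$, the observable variable

$$
\tilde F=\sum_{m\in\mathcal H}w_mU_m+(1-\epsilon)^{-1}\sum_{m\in O\setminus\mathcal H}w_mU_m
$$

has $E(F\tilde F)=1$ and $E(\tilde F^2)\leqslant1+2\epsilon^2\kappa^2$. By the Cauchy–Schwarz inequality, $E\{\rho(O)\mid\mathcal H\subseteq O\}\geqslant(1+2\epsilon^2\kappa^2)^{-1}$. With $N\geqslant n_{\rm c}$, this proves the lower bound.

The upper bound is trivial if $\epsilon\kappa\leqslant4$. Otherwise let $w_m=(\kappa\epsilon/4)(1-\epsilon/4)^{m-1}$, so that $\|w\|_1\leqslant\kappa$ and $\|w\|_2\geqslant1$. Let $\Gamma$ have eigenvalue $\|w\|_2^{-2}$ along $w$ and eigenvalue one on its orthogonal complement. The rank-one inversion formula gives $\rho(O)\leqslant\|w_{O^{\rm c}}\|_2^{-2}$. Conditioning on the first missing type,

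$$
E\rho(O)\leqslant(1-\epsilon)^M+\sum_m\epsilon(1-\epsilon)^{m-1}w_m^{-2}\leqslant(1-\epsilon)^M+32(\epsilon\kappa)^{-2},
$$

because $(1-\epsilon)(1-\epsilon/4)^{-2}\leqslant1-\epsilon/2$. ∎

### A·2. Proof of Lemma 1

Assume $w\ne0$. Let $\mathcal G$ be the compact convex set of positive-semidefinite $\Gamma$ with $\max_m\Gamma_{mm}\leqslant1$ and $w^{\rm T}\Gamma w\leqslant1$. For positive-definite $\Gamma\in\mathcal G$, put $J=E\{1(a\in O)\Gamma_{OO}^{-1}\}$, padding with zeros. For all $x$ and $m$,

$$
x^{\rm T}Jx\geqslant\pi_{am}x_m^2\geqslant(n_2/n)x_m^2. \tag{A1}
$$

The choice $\gamma(O)=1(a\in O)\Gamma_{OO}^{-1}(J^{-1}w)_O$ has mean $w$, and $E(\gamma^{\rm T}\Gamma\gamma)$ equals $V=w^{\rm T}J^{-1}w$.

We claim that $V\leqslant5n/N(\kappa)$. This is clear if $V\leqslant4n/n_2$. Otherwise put $\tau=J^{-1}w/V$. Then $w^{\rm T}\tau=1$ and $\tau^{\rm T}J\tau=1/V$, and (A1) gives $\|\tau\|_\infty\leqslant1/2$. Let $U$ be centred normal with covariance $\Gamma$, let $F$ be an independent standard normal variable, and set

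$$
\tilde U=(U-\tau w^{\rm T}U)/2+\tau F.
$$

Then $w^{\rm T}\tilde U=F$, ${\rm cov}(\tilde U,F)=\tau$ and ${\rm var}(\tilde U_m)\leqslant13/16$.

Let $\tilde\Gamma={\rm var}(\tilde U)$, and let $s_x$ be the standard deviation of $x^{\rm T}(U-\tau w^{\rm T}U)/2$. We have

$$
x^{\rm T}\Gamma x\leqslant(2s_x+|x^{\rm T}\tau|)^2\leqslant5\{s_x^2+(x^{\rm T}\tau)^2\}=5x^{\rm T}\tilde\Gamma x.
$$

Thus $\tilde U$ is admissible in (2), and

$$
N(\kappa)/n\leqslant E\{1(a\in O)\tau_O^{\rm T}\tilde\Gamma_{OO}^{-1}\tau_O\}\leqslant5\tau^{\rm T}J\tau=5/V.
$$

This proves the claim.

Adding a vanishing multiple of the identity and rescaling shows that $\inf_\gamma E(\gamma^{\rm T}\Gamma\gamma)\leqslant5n/N(\kappa)$ for singular $\Gamma\in\mathcal G$ too. The infimum is over the affine set of weights with the required support and mean. The objective is continuous, convex in $\gamma$ and linear in $\Gamma$, and $\mathcal G$ is compact and convex. The minimax theorem (Sion, 1958) therefore allows us to interchange $\max_\Gamma$ and $\inf_\gamma$. Some single $\gamma$ then achieves $6n/N(\kappa)$ throughout $\mathcal G$, and homogeneity extends the bound to all $\Gamma$.

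Finally, set the weights to zero on patterns of probability zero. The valid weights form a nonempty compact convex set with closed graph in $w$, so its element of least norm is measurable. ∎

### A·3. Proofs of the upper bounds

*Proof of Lemma 2.* Put $y=\beta^{\rm T}\delta-2|\beta^{\rm T}(\hat\mu-\mu)|$ and $\sigma^2=\beta^{\rm T}\Sigma\beta$. The error in each class is at most $\Phi\{-y/(2\sigma)\}$. Since $0<x=2y-\sigma^2\leqslant y^2/\sigma^2$, we have $y>0$ and the first claim follows. The standard bounds $z\leqslant\Phi'(z)/\Phi(-z)\leqslant z+1$ for $z\geqslant0$ give $1/8\leqslant\Lambda'(x)\leqslant1/8+x^{-1/2}/4$. Integration yields (6). ∎

For the rest of this subsection, suppose that $r_1\leqslant c\Delta$ for a sufficiently small $c$; we verify this in each application. Then $\log d\leqslant c^2n_1$. Binomial and normal tail bounds show that, with probability at least $1-d^{-2}$,

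$$
\max_k\|\hat\mu_k-\mu_k\|_\infty\leqslant C(\log d/n_1)^{1/2}\leqslant1.
$$

We condition on such a first fold. Since $S=\Sigma+\sum_k(\hat\mu_k-\mu_k)(\hat\mu_k-\mu_k)^{\rm T}/2$, we have $S_{jj}\leqslant2$. Writing $\hat Q=Q_{\hat\delta}$, we also have

$$
|\beta^{\rm T}(S-\Sigma)\beta|+|\hat Q(\beta)-Q(\beta)|+|\beta^{\rm T}(\hat\mu-\mu)|\leqslant Cr_1\qquad(\|\beta\|_1\leqslant3B). \tag{A2}
$$

Each $u^{\rm T}W$ is an equal mixture of two normal variables, so $E(u^{\rm T}W)^4\leqslant6(u^{\rm T}Su)^2$. Consequently,

$$
E\{W_j^2(u^{\rm T}W)^2\}\leqslant12u^{\rm T}Su. \tag{A3}
$$

Apply (A3) conditionally on $O$. For (3), also apply Lemma 1 with $\Gamma=E(UU^{\rm T})$, whose diagonal is at most 2. Both (3) and (4) then satisfy

$$
EG(\beta)=S\beta,\qquad \max_jE\{G_j(\beta)^2\}\leqslant144(n/\nu)(D+\beta^{\rm T}S\beta). \tag{A4}
$$

We shall repeatedly use the elementary inequality

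$$
e^{\pm\psi(x)}\leqslant1\pm x+x^2. \tag{A5}
$$

**Lemma A1.** *Suppose that $\mathcal E=b(D\log d/\nu)^{1/2}\leqslant D$. For fixed $h$, with probability at least $1-d^{-3}$ the output $\hat u$ of Algorithm 1 satisfies $Q_h(\hat u)\geqslant Q_h(u)-C\mathcal E$ for all $u$ with $\|u\|_1\leqslant b$ and $u^{\rm T}Su\leqslant D$.*

*Proof.* Put $K_i=144b^2(n/\nu)(D+\beta_i^{\rm T}S\beta_i)$. Let $Z_i$ be the average over the vertices $z=\pm be_j$ of

$$
\exp\Big\{\lambda i\,h^{\rm T}z-\sum_{l\leqslant i}\psi(\lambda z^{\rm T}G^{(l)})\Big\}.
$$

Then $Z_0=1$ and

$$
\frac{Z_i}{Z_{i-1}}=\frac{\sum_zP_i(z)\exp\{-\psi(\lambda z^{\rm T}G^{(i)})\}}{\sum_zP_i(z)\exp(-\lambda h^{\rm T}z)}.
$$

Use Jensen's inequality in the denominator, and (A4) and (A5) in the numerator. Given the past, the ratio has expectation at most $\exp\{\lambda(h-S\beta_i)^{\rm T}\beta_i+\lambda^2K_i\}$. Similarly, $\exp\{\psi(\lambda z^{\rm T}G^{(i)})\}$ has conditional expectation at most $\exp(\lambda z^{\rm T}S\beta_i+\lambda^2K_i)$.

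Apply Markov's inequality to the resulting supermartingales, of which there are at most $2d+1$. With probability at least $1-d^{-3}$, for every vertex $z$,

$$
\begin{aligned}
\log Z_T&\leqslant\lambda\sum_i(h-S\beta_i)^{\rm T}\beta_i+\lambda^2\sum_iK_i+C\log d,\\
\log Z_T&\geqslant\lambda\sum_i(h-S\beta_i)^{\rm T}z-\lambda^2\sum_iK_i-C\log d.
\end{aligned}
$$

By linearity, $z$ can be replaced by any $u$ in the ball.

Put $d_i=(u-\beta_i)^{\rm T}S(u-\beta_i)$. Then

$$
2(h-S\beta_i)^{\rm T}(u-\beta_i)=Q_h(u)-Q_h(\beta_i)+d_i,
$$

and $u^{\rm T}Su\leqslant D$ implies $\lambda K_i\leqslant144c_0(\mathcal E/D)(3D+2d_i)$. Also $\log d/(\lambda T)\leqslant C\mathcal E/c_0$. Hence

$$
\frac1T\sum_i\{Q_h(u)-Q_h(\beta_i)+d_i\}\leqslant C(c_0+c_0^{-1})\mathcal E+\frac{1152c_0}T\sum_id_i.
$$

Take $c_0=1/1152$ and use the concavity of $Q_h$. ∎

*Proof of Theorem 1(i).* Every classifier has $\log(R_n/R_d^*)\leqslant\Lambda(\Delta_d)\leqslant2\Delta_d$. We may therefore assume $r\leqslant c\Delta_d$, which implies $r_1\leqslant c\Delta$. By (A2), $\beta^{*\rm T}S\beta^*\leqslant2\Delta$. Lemma A1, with $\mathcal E=2^{1/2}r$, and (A2) show that the fitted direction has $Q\geqslant\Delta_d-Cr$. Now apply Lemma 2 and (A2). ∎

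*Proof of Theorem 2(i).* The hypotheses make $r_2/\eta$, and hence $r_1/\Delta$, as small as required.

In Step 1, apply Lemma A1 with $\mathcal E=2^{1/2}r_1$. Comparison with zero gives $Q(\hat\beta^m)\geqslant-Cr_1$ for every $m$. Comparison with the direction in Condition 4 gives $Q(\hat\beta^m)\geqslant\Delta_p-Cr_1$ for some $m$. The identity

$$
Q(\beta)=\Delta_d-(\beta-\beta^*)^{\rm T}\Sigma(\beta-\beta^*)
$$

and (A2) then imply $\hat\beta^{m\rm T}S\hat\beta^m\leqslant7\Delta$ for all $m$.

In Step 2, the variable $\pi_{am}^{-1}1(a,m\in O)W_jW^{\rm T}\hat\beta^m$ has mean $(S\hat\beta^m)_j$. By (A3), its second moment is at most $84\Delta/\pi_{am}$. Inequality (A5), Markov's inequality and a union bound give, with probability at least $1-d^{-2}$,

$$
|\hat v_j^m-(S\hat\beta^m)_j|\leqslant C\{\Delta\log d/(n\pi_{am})\}^{1/2}\quad\text{for all }j,m.
$$

The bound is at most $Cr_2/B$, and at most $Cr_1/B$ when $j$ has type $m$. With $g=\hat\delta-S\beta^\circ$, Step 3 therefore yields

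$$
\Delta_p-Cr_1\leqslant Q(\beta^\circ)\leqslant\Delta_p,\qquad \|h-g\|_\infty\leqslant Cr_2/B. \tag{A6}
$$

Put $v=\beta^*-\beta^\circ$ and $\eta'=v^{\rm T}\Sigma v=\Delta_d-Q(\beta^\circ)\geqslant\eta$. By (A2), $v^{\rm T}Sv\leqslant2\eta'$ and

$$
2g^{\rm T}v=\hat Q(\beta^*)-\hat Q(\beta^\circ)+v^{\rm T}Sv\geqslant2\eta'-Cr_1\geqslant\eta'.
$$

Thus $u=t(\eta/\eta')v$ satisfies $\|u\|_1\leqslant b$, $u^{\rm T}Su\leqslant2t^2\eta\leqslant D$ and $2g^{\rm T}u\geqslant t\eta$.

In Step 4, $bD^{-1/2}\leqslant\kappa$. By (5) and the monotonicity of $N$, we have $N(\kappa)\geqslant\kappa^2\log d$, so $\mathcal E\leqslant D$. Lemma A1 and (A6) give

$$
\hat Q(\beta^\circ+\hat u)-\hat Q(\beta^\circ)=Q_g(\hat u)\geqslant t\eta-Ctr_2-Ct^2(\eta+q).
$$

The right-hand side is at least $t\eta/2$ when $c_1$ and $r_2/\eta$ are small enough. By (A2), (A6) and Lemma 2,

$$
R_n\leqslant\Phi\{-(\Delta_p+t\eta/2-Cr_1)^{1/2}/2\},
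$$

provided that the expression under the root is positive. Now $t\eta\geqslant(c_1/2)\min(\eta,\eta^2/q)$, which exceeds $4Cr_1$ once $\eta/\eta_*$ is large enough. Hence $\log(R_p^*/R_n)\geqslant t\eta/32$ by (6). Each fold contributes at most $d^{-2}$ to the failure probability. ∎

### A·4. Least favourable families

We hide part of the Mahalanobis distance in variables that predict the noise of a visible score. A *component* is specified by a triple $(a,\Gamma,w)$ as in (2), a number $s>0$ and a number $\omega\in[1/p,1)$. Write $f=\Gamma w$ and $I=I(a,\Gamma,w)$.

The component consists of a vector $U$, with one variable in each type, and a vector $Z$ of further variables of type $a$. Their class means and covariance matrix are

$$
\pm\frac12\begin{pmatrix}sf\\0\end{pmatrix},\qquad
\begin{pmatrix}\Gamma&f\theta^{\rm T}\\ \theta f^{\rm T}&{\rm Id}\end{pmatrix},\qquad \|\theta\|_2^2=1-\omega.
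$$

The matrix has unit diagonal, and it is positive definite because $f^{\rm T}\Gamma^{-1}f=1$. Direct multiplication shows that the Bayes direction is $(s/\omega)(w^{\rm T},-\theta^{\rm T})^{\rm T}$ and the distance is $s^2/\omega$. Setting $\theta=0$ gives the *null* component, whose distance is $s^2$. We call $s^2/\omega-s^2$ the *hidden distance*.

To draw $\theta$, put

$$
L=\lceil\log_2(1/\omega)\rceil,\quad x=1-\omega^{1/L},\quad k=\lceil400x(1+I/\log p)\rceil,\quad p_0=\lfloor p/(4Lk)\rfloor.
$$

Divide $Z$ into levels $l=0,\ldots,L-1$, each with $k$ groups of $p_0$ variables. Independently in each group of level $l$, choose one coordinate of $\theta$ uniformly and set it to $\{x(1-x)^l/k\}^{1/2}$. Set the others to zero.

Then $\|\theta\|_2^2=1-\omega$ and $x\leqslant\min(1/2,1-\omega)$. If $L\geqslant2$, then $1-x\leqslant2^{-1/2}$. Therefore

$$
\|\theta\|_1\leqslant7(xk)^{1/2}\leqslant C\{(1-\omega)^{1/2}+(1-\omega)(I/\log p)^{1/2}\}. \tag{A7}
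$$

Under Condition 2, $k\leqslant Cn$, $L\leqslant C\log p$, and $p_0\geqslant p/(5Lk)$ for large $p$.

A *family* consists of one or two independent components on disjoint variables, with independently drawn vectors $\theta$. All remaining variables are independent standard normal. Let $\Delta_0$ and $R_0^*$ be the distance and Bayes error when every component is null.

Geometrically decreasing magnitudes were used for sparse recovery by Do Ba et al. (2010). Here they let $Z$ explain nearly all the noise without a logarithmic loss. The next proof combines the second-moment method of sparse detection (Ingster et al., 2010) with the pairwise-correlation argument for statistical queries (Feldman et al., 2017).

**Lemma A2.** *Under Condition 2, uniformly over families and classifiers,*

$$
E(1-R_n/R_0^*)_+=o(n^{-1/2}),
$$

*where the expectation is over the member of the family and the training data.*

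*Proof.* For each component, the exponential Markov inequality gives

$$
\sum_i1(a\in O_i)\rho(O_i)\leqslant2I+\log p \tag{A8}
$$

except with probability $1/p$. Condition on patterns that satisfy (A8) for every component.

First consider one component and one subject. If $a\notin O$, the likelihood ratio against the null is one. Otherwise, after centring and whitening under the null, the observed covariance matrix is ${\rm Id}+A_\theta$. Here $A_\theta$ has zero diagonal blocks and off-diagonal block $u\theta^{\rm T}$, where $\|u\|_2^2=\rho(O)$, so its operator norm is below one. A normal integral shows that the likelihood ratios for $\theta$ and $\theta'$ have null inner product

$$
\det({\rm Id}-A_\theta A_{\theta'})^{-1/2}=\{1-\rho(O)\theta^{\rm T}\theta'\}^{-1}. \tag{A9}
$$

Let $\theta$ and $\theta'$ be independent draws. Let $H_l$ count their common nonzero coordinates at level $l$, so that $H=\sum_lH_l$ is binomial with parameters $Lk$ and $1/p_0$. For $0\leqslant\rho\leqslant1$, telescoping gives

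$$
1-\prod_l(1-\rho xH_l/k)\geqslant\sum_l\rho x(1-x)^lH_l/k=\rho\,\theta^{\rm T}\theta'.
$$

Since $1-y\geqslant e^{-2y}$ on $[0,1/2]$, it follows that

$$
1\leqslant(1-\rho\,\theta^{\rm T}\theta')^{-1}\leqslant\exp(2\rho xH/k). \tag{A10}
$$

Now let $\theta$ index the whole family. Let $\mathcal L_\theta$ be the likelihood ratio of the training data, and $\ell_\theta$ that of a complete labelled test subject. Write $E_0$ for null expectation. By (A9) and (A10), $K(\theta,\theta')=E_0(\ell_\theta\ell_{\theta'})-1$ is nonnegative.

Fix the training data. Let $\phi\in[0,1]$ be the loss of the fitted rule on a test subject, and let $R_\theta$ and $R_0$ be its errors under $\theta$ and the null. Then $R_0\geqslant R_0^*$ and $R_\theta-R_0=E_0\{\phi(\ell_\theta-1)\}$. Let $\varsigma_\theta$ be the sign of this difference. The Cauchy–Schwarz inequality in the test subject gives

$$
\begin{aligned}
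\{E_\theta(\mathcal L_\theta|R_\theta-R_0|)\}^2
&\leqslant E_0\big([E_\theta\{\varsigma_\theta\mathcal L_\theta(\ell_\theta-1)\}]^2\big)\\
&\leqslant E_{\theta,\theta'}\{\mathcal L_\theta\mathcal L_{\theta'}K(\theta,\theta')\}.
\end{aligned}
$$

Integrating over null training data and using Jensen's inequality, we obtain

$$
\{E(R_0^*-R_n)_+\}^2\leqslant E_{\theta,\theta'}\{K(\theta,\theta')E_0(\mathcal L_\theta\mathcal L_{\theta'})\}.
$$

The choice of $k$ ensures $2x(2I+\log p+1)/k\leqslant(\log p)/100$. Put $z=p^{1/100}$. By (A8)–(A10) and $e^y-1\leqslant ye^y$, the last right-hand side is at most

$$
E\Big\{\Big(\sum H/k\Big)z^{\sum H}\Big\},
$$

where the sums are over components. For each component put $y=Lkz/p_0$. Then $y\leqslant5L^2k^2p^{-0.99}\leqslant1$ for large $p$, and the binomial law gives $E(z^H)\leqslant e^y$ and $E(Hz^H)\leqslant ye^y$. The display is thus at most $Cnp^{-0.99}\log^2p$.

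Restoring the exceptional patterns and using $n\leqslant p^{1/3}$, we find that, for large $p$,

$$
E(R_0^*-R_n)_+\leqslant Cn^{1/2}p^{-0.495}\log p+2/p\leqslant n^{-1/2}p^{-1/7}.
$$

Every family considered here is taken to have $\Delta_0\leqslant\Delta\leqslant\log p$, as those below do. Hence $R_0^*\geqslant p^{-1/8-o(1)}$, which completes the proof. ∎

By averaging and Markov's inequality, for every classifier some member of the family has the following property. For each fixed $\varepsilon>0$,

$$
R_n\geqslant R_0^*\exp(-\varepsilon n^{-1/2}) \tag{A11}
$$

with probability tending to one, and $E(R_n)$ obeys the same bound for large $p$.

### A·5. Proofs of the lower bounds in Theorems 1 and 2

Call a component *shallow* if $s^2=\Delta/16$, $\|w\|_1\leqslant B\Delta^{-1/2}$, and its hidden distance $g>0$ satisfies

$$
g\leqslant c_2\min\{\Delta,\,B(\Delta\log d/I)^{1/2}\}. \tag{A12}
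$$

Any such $g$ is obtained by taking $\omega=s^2/(s^2+g)$. We have $1-\omega\leqslant16g/\Delta$ and $\log d\leqslant2\log p$. For a small absolute constant $c_2$, (A7) therefore gives $\omega\geqslant15/16$ and $\|\theta\|_1\leqslant B\Delta^{-1/2}/4$. A shallow component thus has distance in $[\Delta/16,\Delta/15]$ and a Bayes direction of $\ell_1$-norm at most $B/3$. Note also that $r_1\geqslant n^{-1/2}$.

*Proof of Theorem 1(ii).* Use one shallow component with $I\leqslant2N(B\Delta^{-1/2})$ and $g=c_2\min(r,\Delta)/2$. Condition 1 holds, and $\log(R_0^*/R_d^*)\geqslant g/8$ by (6). Now apply (A11). ∎

*Proof of Theorem 2(ii) and (iii).* We distinguish three cases. Let $c_3$ be a sufficiently small absolute constant.

*Case 1: $\eta\leqslant c_2r_2$.* Choose distinct types $a$ and $b$ with $n\pi_{ab}=n_2$. Take two shallow components. The first has triple $(a,{\rm Id},e_b)$ and hidden distance $\eta$. The second has triple $(b,{\rm Id},e_b)$ and hidden distance $c_2n^{-1/2}$. Both satisfy (A12).

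Type $b$ carries all of the distance except the hidden part of the first component. Hence $\Delta_d-\Delta_p=\eta$, Conditions 1, 3 and 4 hold, and $\Delta_0=\Delta_p-c_2n^{-1/2}$. By (6) and (A11), the conclusions of (ii) and (iii) follow.

*Case 2: $c_2r_2<\eta\leqslant c_3q$.* Let $b$ attain $n_1$. The first component is shallow, with triple $(b,{\rm Id},e_b)$ and hidden distance $c_2r_1$. Write $\Delta'$ for its distance, all of which is carried by type $b$.

For the second component, (5) gives $N(2\kappa_*)<4\kappa_*^2\log d$. Choose $(a,\Gamma,w)$ with $\|w\|_1\leqslant2\kappa_*$ and $I\leqslant4\kappa_*^2\log d$. By (A7), there is an absolute constant $C_2$ such that $1+\|w\|_1+\|\theta\|_1\leqslant C_2\kappa_*$ for every $\omega$. Set

$$
\omega=18C_2^2\eta/q,\qquad s^2=2\eta\omega.
$$

For small $c_3$ we have $\omega\leqslant1/2$. Since $r_2\leqslant\Delta$ implies $B^2\leqslant n$, we also have $\omega\geqslant cr_2/B^2\geqslant c/n\geqslant1/p$ for large $p$. This component has distance $2\eta$. As $s/\omega=B/(3C_2\kappa_*)$, its Bayes direction has norm at most $B/3$.

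We next show that no single type sees much of this component. If $f_a^2>1/2$, then $n_1\leqslant2I\leqslant8\kappa_*^2\log d$. This gives $q\leqslant8r_1^2/\Delta\leqslant8r_2$, which is impossible in the present case when $c_3<c_2/8$. So $f_a^2\leqslant1/2$.

Within the component, type $a$ alone has distance and direction

$$
\frac{s^2f_a^2}{1-(1-\omega)f_a^2},\qquad
\frac{sf_a}{1-(1-\omega)f_a^2}\begin{pmatrix}1\\-f_a\theta\end{pmatrix}. \tag{A13}
$$

Any other type $m$ has distance $s^2f_m^2$ and coefficient $sf_m$. Each single-type distance is therefore at most $s^2\leqslant\eta$. Each single-type direction has norm at most $2s(1+\|\theta\|_1)\leqslant B/3$.

For the whole family, it follows that

$$
\Delta'\leqslant\Delta_p\leqslant\Delta'+\eta,\qquad \Delta_d=\Delta'+2\eta,\qquad \Delta_0=\Delta'-c_2r_1+s^2.
$$

Conditions 1, 3 and 4 hold, and (6) gives

$$
\log(R_p^*/R_0^*)\leqslant36C_2^2\eta^2/q-c_2r_1/8. \tag{A14}
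$$

Together with (A11) and $\eta\leqslant c_3q$, this proves (iii) in Case 2.

*Case 3: $\eta>c_3q$.* Take $\Sigma={\rm Id}$, and let $\delta$ have two nonzero entries, $\Delta^{1/2}/4$ and $\eta^{1/2}$, in different types. Conditions 1, 3 and 4 hold. Since $R_n\geqslant R_d^*$, we have $\log(R_p^*/R_n)\leqslant\eta\leqslant C\eta^2/(\eta+q)$. This completes (iii).

It remains to prove (ii) when $c_2r_2<\eta\leqslant c\eta_*$. If $c\leqslant c_2/2$, then $\eta\leqslant2c(r_1q)^{1/2}$. Since $r_1\leqslant\eta/c_2$, this implies $\eta\leqslant4c^2q/c_2$. For small $c$ we are therefore in Case 2, and (A14) is at most $-c_2r_1/16$. Applying (A11) finishes the proof. ∎

### A·6. Proof of Theorem 3

Start from the family used for Theorem 1(ii), whose hidden distance is $g=c_2\min(r,\Delta)/2$. If $f_a^2>1/2$, then $n_2\leqslant2I\leqslant4N(B\Delta^{-1/2})$. Hence $r\leqslant2r_2$, and Theorem 2(ii) applies. We may thus assume $f_a^2\leqslant1/2$, so that (A13) gives $\Delta_p\leqslant\Delta_0=\Delta_d-g$.

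Replace $p'=\lfloor p/3\rfloor$ unused variables of type 1 by

$$
V=2^{-1/2}(A\zeta\,\beta^{*\rm T}X+\xi).
$$

Here $A\geqslant0$, the vector $\xi$ is independent standard normal noise, and the parameter $\zeta$ is drawn uniformly from $\{\pm p'^{-1/2}\}^{p'}$. Given the other variables, $V$ is independent of $Y$, so $\beta^*$ and $\Delta_d$ are unchanged.

The distance attained by $V$ alone is $A^2\Delta_d^2/(1+A^2\Delta_d)\geqslant\Delta_d-A^{-2}$. By continuity, some $A$ with $A^2\leqslant2/g\leqslant Cn^{1/2}$ gives $\Delta_p=\Delta_d-g/2$. By rotation invariance, the same $A$ works for all $\theta$ and $\zeta$. For large $p$ the variances remain at most one, so Conditions 1 and 3 hold.

Condition on the labels, patterns and other variables of the $n$ training subjects and the test subject, and put $y=A^2\sum_{i=1}^{n+1}(\beta^{*\rm T}X_i)^2$. Consider the joint law of the vectors $V_i$, mixed over $\zeta$. Its chi-squared divergence from the law with $A=0$ is

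$$
E\exp(y\zeta^{\rm T}\zeta')-1\leqslant\exp\{y^2/(2p')\}-1,
$$

where $\zeta'$ is an independent copy of $\zeta$. The conditional total variation distance is thus at most $yp'^{-1/2}$. Since $p\geqslant n^6$, its expectation is at most

$$
Cn^{3/2}\Delta^2p^{-1/2}=o(n^{-1/2}R_0^*).
$$

At $A=0$ we recover the original family, apart from a rescaling of pure noise. By Lemma A2, the average of $E(R_n)$ over $(\theta,\zeta)$ is therefore at least $R_0^*\{1-o(n^{-1/2})\}$. On the other hand, (6) gives $R_p^*\leqslant R_0^*e^{-g/16}$, and $g\geqslant cn^{-1/2}$. Hence some member has $E(R_n)>R_p^*$. ∎
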